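# On Continuous-time Dynamic Network Flows with Piecewise Constant Data and Irrational Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure theory of continuous-time flows in time-varying networks rests on rational transit times, which allow the network to be expanded into finitely many copies. We study what remains without this assumption when capacities and supplies are piecewise constant, transit costs are rational, storage capacities are constant, and there are no storage costs.

Our main result is that rational flow rates in the data suffice on the dual side. For arbitrary real transit times, breakpoints and storage capacities, zero included, there is then a minimum cut over time with finitely many breakpoints. Likewise, the dual of the minimum cost problem has a piecewise constant optimum solution whenever it has an optimum solution at all.

Flows behave differently. If all storage capacities are positive, every feasible instance has piecewise constant primal and dual optimum solutions. Without storage, there is a feasible network with four nodes in which every feasible flow switches infinitely often. No finite algorithm based on arithmetic operations and comparisons decides feasibility on this network for all real data.

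**Keywords:** Dynamic network flows, continuous linear programming, irrational transit times, cuts over time, duality, submodularity.

## 1 Introduction

In a dynamic network, flow needs time to travel along an arc, and the data may change while it travels. If time is continuous, this leads to a linear program with infinitely many variables and constraints. A basic question is whether its optimum solutions, and the dual solutions that certify them, have a finite description.

For time-varying networks, the known general answers assume rational transit times. The arcs then link each point in time to only finitely many others. With transit times $1$ and $\sqrt2$ and a long enough horizon, forward and backward steps along arcs reach a dense set of times. The valid partitions on which Hashemi, Nasrabadi and Skutella [11] build their algorithms then do not exist. This paper treats that situation.

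### 1.1 Problem Description and Formulation

Let $G=(N,A)$ be a directed graph, possibly with parallel arcs, and let $T$ be the time horizon. Arc $e=(i,j)$ has a transit time $\lambda_e\ge0$, a cost $c_e$ and a capacity $a_e(t)\ge0$, which vanishes outside $[0,T-\lambda_e]$. Node $i$ has a storage capacity $b_i\in[0,\infty)$ and a supply rate $r_i(t)$, which vanishes outside $[0,T]$. We consider the following form of the *Continuous-time Dynamic Network Flow Problem*, with measurable flow rates $x_e$:

$$
\begin{aligned}
\text{CDNFP}:\quad \min\ &\sum_{e}c_e\int x_e(t)\,dt\\
\text{s.t. }\ &y_i(t)=\int_0^t\Big(r_i(u)+\sum_{e=(j,i)}x_e(u-\lambda_e)-\sum_{e=(i,j)}x_e(u)\Big)du,\qquad(1)\\
&0\le x_e(t)\le a_e(t),\qquad 0\le y_i(t)\le b_i,\qquad y_i(T)=0 .
\end{aligned}
$$

Piecewise constant costs and transit times are covered by using one parallel arc for each piece. Unlimited storage is modeled by a large $b_i$.

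A *potential* is a family $\pi$ of bounded measurable functions $\pi_i:\mathbb R\to\mathbb R$, where $\pi_i$ has bounded variation if $b_i>0$. The dual problem CDNFP\* is to maximize $-D(\pi)$, where

$$
D(\pi)=\sum_{e=(i,j)}\int a_e(t)\big(\pi_i(t)-\pi_j(t+\lambda_e)-c_e\big)^+dt+\sum_{i:\,b_i>0} b_i\operatorname{Var}^-(\pi_i)-\sum_i\int r_i\pi_i\,dt
$$

and $\operatorname{Var}^-$ is the negative variation. This is the usual dual [11, 14] with the arc multipliers eliminated, adapted to the condition $y_i(T)=0$. We ask for bounded variation only where it enters the objective. The optimum value of a problem is denoted by $V[\cdot]$.

The first of the following assumptions holds throughout. The second is needed only in Section 3.

**Assumption 1.** *The functions $a_e$ and $r_i$ are piecewise constant with finitely many breakpoints, and the costs $c_e$ are integers.*

**Assumption 2.** *The functions $a_e$ and $r_i$ take integer values.*

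By scaling, rational values serve as well as integers. The transit times, the horizon, the breakpoints and the storage capacities are arbitrary real numbers.

### 1.2 Results from the Literature

Philpott [16] proves a max-flow min-cut theorem for continuous-time networks with transit times. It does not provide a cut with finitely many breakpoints. For rational transit times, Anderson [2] characterizes the extreme points of CDNFP, and Pullan [17] shows that piecewise analytic data admit a piecewise analytic optimum solution. Under the same hypotheses, Koch and Nasrabadi [14] prove strong duality, and a purification algorithm is given in [11]. Koch and Nasrabadi [13] also show that dynamic shortest paths may fail to exist when transit times can be negative and irrational.

With unlimited storage, a cut consists of one half-line for each node, so its finiteness is automatic. In that setting Hoppe and Tardos [12] reduce piecewise constant capacities to transshipments over time, and Skutella [18] treats such transshipments for real transit times.

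Without storage, Bläsius, Feilhauer and Westenfelder [5] show that maximum flows and minimum cuts may need exponentially many breakpoints. They remark that piecewise constant capacities admit a piecewise constant maximum flow. This is true for rational data, but Section 5 shows that it fails for real data.

### 1.3 Contribution and Organization of the Paper

Section 2 collects the duality tools.

Section 3 contains the main result. Under Assumptions 1 and 2 there is a minimum cut with finitely many breakpoints (Theorems 3.2 and 3.3), and every solvable dual problem has a piecewise constant optimum solution (Theorem 3.4). Under the same assumptions, the maximum flow value is a piecewise linear function of the deadline, and its number of breakpoints is bounded in terms of the capacities alone. The proofs use no time expansion. They combine the lattice argument of Topkis [19] with an idea from the theory of conservation laws: monotonicity and translation invariance together control total variation (see Crandall and Tartar [6]).

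Section 4 shows that, under Assumption 1 alone, every feasible instance with positive storage capacities has piecewise constant primal and dual optimum solutions (Theorem 4.1).

Section 5 shows that the primal statement fails without storage. Hence rationality cannot be removed from Pullan's theorem. The example is built on a known system of interval isometries, whose parameters are governed by the Rauzy gasket [3, 4, 7, 15].

Our positive results do not cover the storage costs, piecewise linear transit costs and time-varying storage capacities allowed in [11]. We do not know whether Assumption 2 is necessary in Theorem 3.2 when some storage capacities are zero.

## 2 Potentials and Cuts

### 2.1 Preliminary Results

**Definition 2.1.**

1. A *step function* is a right continuous, piecewise constant function on $\mathbb R$ with finitely many breakpoints. For an integer $M\ge1$, let $\mathcal P_M$ be the set of potentials whose components are step functions with values in $\{0,\dots,M\}$.

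2. A *cut* is a family $S=(S_i)_{i\in N}$ of subsets of $\mathbb R$ whose indicator functions $\chi_i$ are step functions. Upward jumps of $\chi_i$ are *left endpoints* and downward jumps are *right endpoints*. The number of right endpoints is $n(S_i)$.

3. The *slack* of a cut is
$$
F(S)=\sum_{e=(i,j)}\int a_e(t)\chi_i(t)\big(1-\chi_j(t+\lambda_e)\big)dt+\sum_i b_i\,n(S_i)-\sum_i\int r_i\chi_i\,dt .
$$

Thus cuts have finitely many endpoints by definition, and the issue is whether an infimum over cuts is attained. We write $|\cdot|$ for Lebesgue measure on sets of times. Three elementary facts will be used repeatedly.

- A sequence of cuts with boundedly many endpoints has a subsequence that converges to a cut in $L_1$ on bounded intervals.
- If cuts converge to a cut in $L_1$ on an open interval, the number of right endpoints in that interval is lower semicontinuous.
- Jumps outside $[0,T]$ can be removed without increasing $F$ or $D$.

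Let $D_0$ denote $D$ with all costs set to zero. If $\sum_i\int r_i=0$, as in every feasible instance, then $D$ is unchanged by adding one constant to all $\pi_i$. Moreover, for step potentials,

$$
D_0(\pi)=\int_{-\infty}^{\infty}F(\{\pi>\xi\})\,d\xi. \tag{2}
$$

**Lemma 1.** *Every potential with $0\le\pi\le M$ satisfies $D(\pi)\ge\inf_{\mathcal P_M}D$.*

*Proof.* Approximate each $\pi_i$ in $L_1[0,T]$ by step functions with values in $[0,M]$. If $b_i>0$, do this by sampling $\pi_i$ on a fine partition, which does not increase the negative variation. It therefore suffices to consider step potentials. For real $p,q$ and an integer $c$,
$$
\int_0^1\big(\lfloor p+\xi\rfloor-\lfloor q+\xi\rfloor-c\big)^+d\xi=(p-q-c)^+ .
$$
Hence $D(\pi)=\int_0^1D(\lfloor\pi+\xi\rfloor)\,d\xi$, and $\lfloor\pi+\xi\rfloor\in\mathcal P_M$ for $0\le\xi<1$. □

Potentials reduce to cuts by an expansion into levels, as in the static case [1]. Take cuts $S^1,\dots,S^M$ with indicators $\chi^k_i$. Put $\chi_i^k\equiv1$ for $k\le0$ and $\chi_i^k\equiv0$ for $k>M$, and define

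$$
\Phi=\sum_{e=(i,j)}\sum_{k\in\mathbb Z}\int a_e(t)\chi_i^k(t)\big(1-\chi_j^{k-c_e}(t+\lambda_e)\big)dt+\sum_i\sum_{k=1}^M\Big(b_i\,n(S_i^k)-\int r_i\chi_i^k\,dt\Big). \tag{3}
$$

**Lemma 2.** *The potential $\pi=\sum_{k=1}^M\chi^k$ satisfies $D(\pi)\le\Phi$, with equality if $S^1\supseteq\dots\supseteq S^M$.*

*Proof.* We have $\pi_i(t)-\pi_j(t+\lambda_e)-c_e=\sum_k\big(\chi_i^k(t)-\chi_j^{k-c_e}(t+\lambda_e)\big)$. The positive part of a sum is at most the sum of the positive parts. For nested cuts no two summands have opposite signs, so equality holds. The same argument applies to the jumps of $\pi_i$. □

### 2.2 Absence of a Duality Gap

We use the minimax theorem of Fan [8] in the following form. Let $\mathcal K$ be compact and convex, let $\mathcal Q$ be convex, and let $\mathcal L$ be affine in each variable and continuous on $\mathcal K$. Then $\min_{\mathcal K}\sup_{\mathcal Q}\mathcal L=\sup_{\mathcal Q}\min_{\mathcal K}\mathcal L$.

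**Lemma 3.** *The value $V[\mathrm{CDNFP}]$, taken as $\infty$ for an infeasible instance, is the supremum of $-D$ over step potentials. For a feasible instance,*
$$
V[\mathrm{CDNFP}]=V[\mathrm{CDNFP}^*]=-\inf_M\inf_{\mathcal P_M}D .
$$
*A feasible flow has cost $-D(\pi)$ for a step potential $\pi$ if and only if the following conditions hold.*

*(i) Almost everywhere, $x_e(t)=a_e(t)$ if $\pi_i(t)-\pi_j(t+\lambda_e)>c_e$, and $x_e(t)=0$ if $\pi_i(t)-\pi_j(t+\lambda_e)<c_e$.*

*(ii) We have $y_i=0$ at upward jumps of $\pi_i$ and $y_i=b_i$ at downward jumps.*

*Proof.* Let $\mathcal K$ consist of the pairs $(x,y)$ with $0\le x\le a$ and with arbitrary functions $y_i:\mathbb R\to[0,b_i]$. It is compact for the weak\* topology on $x$ and pointwise convergence of $y$. Let $\nu_i$ be the integrand in (1). For a step potential put
$$
\mathcal L=\sum_ec_e\int x_e\,dt+\sum_i\Big(\int\pi_i\nu_i\,dt+\sum_t y_i(t)\big(\pi_i(t)-\pi_i(t-)\big)\Big).
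$$
Testing with constants and with indicators of half-lines shows that the brackets vanish for all $\pi$ exactly when $(x,y)$ is feasible. So $\sup_\pi\mathcal L$ is the cost for a feasible pair and $\infty$ otherwise. On the other hand $\min_{\mathcal K}\mathcal L=-D(\pi)$, and the minimizers are described by (i) and (ii). Apply the minimax theorem and Lemma 1. □

A cut with $F(S)=0$ is called *tight*.

**Corollary 1.** *Suppose that CDNFP is feasible.*

*(a) Every cut has $F(S)\ge0$. If $S$ is tight, every feasible flow saturates the arcs leaving $S$ and vanishes on the arcs entering $S$. It also has $y_i=0$ at left endpoints and $y_i=b_i$ at right endpoints.*

*(b) Let $b_i>0$. Suppose that $y_i(t)=0$ for all feasible flows, or that $y_i(t)=b_i$ for all feasible flows. Then there are cuts of arbitrarily small slack for which $t$ is an endpoint of $S_i$.*

*Proof.* Part (a) is Lemma 3 with zero costs. In the first case of (b), let $0<\varepsilon<b_i$ and repeat that proof with zero costs and with the single variable $y_i(t)$ restricted to $[\varepsilon,b_i]$. No pair is feasible now, so some step potential has
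$$
D_0(\pi)<\varepsilon\big(\pi_i(t)-\pi_i(t-)\big)^+ .
$$
By (2) and (a), some level set has slack below $\varepsilon$ and a left endpoint at $t$ at node $i$. In the second case restrict $y_i(t)$ to $[0,b_i-\varepsilon]$. □

## 3 Minimum Cuts with Finitely Many Breakpoints

If $b_i=0$, nothing in $F$ penalizes the endpoints of $S_i$, and a minimizing sequence may oscillate faster and faster. To find a limit, we study how the optimum value responds when a growing time interval is penalized.

### 3.1 A Bound on the Variation

For $\chi,\chi'\in\{0,1\}$ we have $\chi(1-\chi')=\max\{\chi,\chi'\}-\chi'$. So the slack has the form

$$
F_\omega(S)=\sum_{e=(i,j)}\int a_e(t)\max\{\chi_i(t),\chi_j(t+\lambda_e)\}\,dt+\sum_i\int w_i\chi_i\,dt+\sum_ib_i\,n(S_i), \tag{4}
$$

with $w_i=-r_i-\sum_{e=(j,i)}a_e(\cdot-\lambda_e)$. More generally, a *weight* is any vector $\omega=(a,w)$ of compactly supported step functions with $a\ge0$. It is *integral* if all its values are integers.

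Let $\|\omega\|$ be the sum of the $L_1$ norms of the components, and let $\operatorname{Var}(\omega)$ be the sum of their total variations on $\mathbb R$. Put
$$
\mu(\omega)=\inf_SF_\omega(S).
$$
This number is finite. It does not change when all components of $\omega$ are shifted by the same amount of time.

The function $F_\omega$ is submodular:

$$
F_\omega(S\cap S')+F_\omega(S\cup S')\le F_\omega(S)+F_\omega(S'). \tag{5}
$$

Indeed, this inequality holds pointwise for the integrands in (4), and for each summand of $n(S_i)=\sum_t\chi_i(t-)(1-\chi_i(t))$.

**Lemma 4.** *For weights $\omega\le\omega'$ and $\Delta\ge0$,*
$$
0\le\mu(\omega'+\Delta)-\mu(\omega+\Delta)\le\mu(\omega')-\mu(\omega)\le\|\omega'-\omega\| .
$$

*Proof.* The functions $G_1=F_{\omega'}-F_\omega$ and $G_2=F_{\omega+\Delta}-F_\omega$ increase with $S$, and $0\le G_1\le\|\omega'-\omega\|$. This gives the two outer inequalities. By (5), any two cuts satisfy
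$$
\begin{aligned}
F_{\omega'+\Delta}(S\cap S')+F_\omega(S\cup S')&\le F_\omega(S)+F_\omega(S')+G_1(S\cap S')+G_2(S\cap S')\\
&\le F_{\omega'}(S)+F_{\omega+\Delta}(S').
\end{aligned}
$$
Taking infima gives the middle inequality. □

**Theorem 3.1.** *Let $\omega$ be an integral weight. Fix a node $i$, a time $g$ and an integer $K\ge1$. For $u\ge g$ put*
$$
f(u)=\inf_S\big\{F_\omega(S)+K\,|S_i\cap(g,u)|\big\}.
$$
*Then $f$ is continuous and piecewise linear. Its slopes lie in $\{0,\dots,K\}$, and it has at most $\operatorname{Var}(\omega)+K$ breakpoints. The same holds for the intervals $(u,g)$ with $u\le g$, with the signs of the slopes reversed.*

*Proof.* We treat $u\ge g$. The other case is identical, with shifts in the opposite direction. Let $\Delta_J$ be the weight whose only nonzero component is $w_i=K\mathbf 1_J$. Then $f(u)=\mu(\omega+\Delta_{(g,u)})$, and $f$ is nondecreasing and $K$-Lipschitz. Put $R=\operatorname{Var}(\omega)+K$.

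*Step 1: the derivative has variation at most $R$.* For $\varepsilon>0$ let $\omega'=\omega(\cdot+\varepsilon)+\Delta_{(g-\varepsilon,g)}$. Then $\|\omega'-\omega\|\le R\varepsilon$, and shift invariance gives
$$
f(u+\varepsilon)=\mu(\omega'+\Delta_{(g,u)}).
$$
With $\bar\omega=\max\{\omega,\omega'\}$ and $\Delta=\Delta_{(g,u)}$, we have
$$
f(u+\varepsilon)-f(u)=\big[\mu(\bar\omega+\Delta)-\mu(\omega+\Delta)\big]-\big[\mu(\bar\omega+\Delta)-\mu(\omega'+\Delta)\big].
$$
By Lemma 4 both brackets are nonincreasing in $u$. Their values lie in $[0,\|\bar\omega-\omega\|]$ and $[0,\|\bar\omega-\omega'\|]$, respectively. These two lengths add up to $\|\omega'-\omega\|$. Hence
$$
\int_g^\infty|f'(u+\varepsilon)-f'(u)|\,du\le R\varepsilon\qquad\text{for all }\varepsilon>0 .
$$
By the standard characterization of bounded variation through translates, $f'$ agrees almost everywhere with a function of total variation at most $R$.

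*Step 2: the case where all storage capacities are positive.* Minimizing sequences now have boundedly many endpoints, so the infimum defining $f(u)$ is attained. Let $\Gamma$ be the countable additive group generated by $g$, the transit times and the breakpoints of $\omega$. Let $u>g$ be a point outside $\Gamma$ at which $f$ is differentiable, and let $S$ attain $f(u)$.

Move $u$, together with all endpoints of $S$ in the coset $u+\Gamma$, by a small amount $h$. Each integrand in the objective is an integer-valued step function. Its possible breakpoints are $g$, $u$, the breakpoints of $\omega$, and the endpoints of $S$ shifted by $0$ or $-\lambda_e$. Those in $u+\Gamma$ move by $h$, and the others stay fixed.

No moving point coincides with a fixed one, so their order is preserved for small $|h|$. The numbers $n(S_j)$ do not change either. The objective therefore changes by $kh$ for some integer $k$. Thus $f(u+h)\le f(u)+kh$ for small $h$ of both signs, which forces $f'(u)=k$.

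So $f'$ is an integer almost everywhere. By Step 1 it has at most $R$ jumps.

*Step 3: the general case.* Let $f_\eta$ be the function obtained by adding $\eta>0$ to all storage capacities. Every cut has finitely many endpoints, so $f_\eta\to f$ pointwise as $\eta\downarrow0$. By Step 2, each $f_\eta$ has slopes in $\{0,\dots,K\}$ and at most $R$ breakpoints, and $R$ does not depend on $\eta$. Along a subsequence, the list of slopes is fixed and the breakpoints converge in $[g,\infty]$. Hence $f$ has the stated form. □

### 3.2 Attainment of the Minimum

**Theorem 3.2.** *For every integral weight $\omega$, all real transit times and all $b_i\ge0$, the infimum $\mu(\omega)$ is attained by a cut. In particular, under Assumptions 1 and 2 there is a cut of minimum slack.*

*Proof.* Write $\mu=\mu(\omega)$. Fix a node $i$ and a time $g$, and apply Theorem 3.1 with $K=1$. On some interval $J=(g,g+\delta)$ the function $f$ has constant slope $0$ or $1$.

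If the slope is $1$, every cut satisfies $F_\omega(S)+|S_i\cap J|\ge\mu+|J|$, that is,
$$
F_\omega(S)\ge\mu+|J\setminus S_i| .
$$
Then every minimizing sequence $(S^m)$ of $F_\omega$ has $|J\setminus S_i^m|\to0$. We call $J$ *forced*.

If the slope is $0$, there are cuts with $F_\omega(S^m)+|S_i^m\cap J|\to\mu$. They form a minimizing sequence of $F_\omega$ with $|S_i^m\cap J|\to0$. We call $J$ *avoidable*.

The same alternative holds for some interval $(g-\delta,g)$. Let $I$ be a compact interval containing all times at which the indicators enter the integrals in (4). By compactness, at each node $I$ is covered, up to finitely many points, by finitely many intervals that are forced or avoidable.

By (5) we have $F_\omega(S\cap S')\le F_\omega(S)+F_\omega(S')-\mu$. So the termwise intersection of two minimizing sequences is again minimizing. Intersect the sequences that belong to the finitely many avoidable intervals. The indicators of the resulting minimizing sequence tend to $0$ in $L_1$ on each avoidable interval of the cover, and to $1$ on each forced one.

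They therefore converge in $L_1(I)$ to step functions. Extend these to $\mathbb R$ without further jumps, and let $S^*$ be the resulting cut. The integrals in (4) converge and the last term is lower semicontinuous. Hence $F_\omega(S^*)\le\mu$. □

### 3.3 Maximum Flows and Minimum Cost Flows

In the *maximum flow problem* we have $r=0$, a source $s$ without entering arcs, and a sink $z$ without leaving arcs. The conditions on $y_s$ and $y_z$ are dropped, and the amount reaching $z$ is maximized. An *$s$-$z$ cut* is a cut with $S_s=\mathbb R$ and $S_z=\emptyset$. Its *capacity* is $F(S)$.

**Theorem 3.3 (Max-flow min-cut with finitely many breakpoints).** *Let Assumptions 1 and 2 hold.*

*(a) Some $s$-$z$ cut with finitely many endpoints has capacity equal to the maximum flow value.*

*(b) This value is an integer combination of the transit times, the breakpoints of the capacities, and the storage capacities.*

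*(c) Let $v(u)$ be the maximum flow value if flow may enter $z$ only up to time $u\ge0$. Then $v$ is piecewise linear with integer slopes and at most $3W$ breakpoints, where $W=\sum_e\operatorname{Var}(a_e)$.*

*Proof.* (a) Give the arcs entering $z$ cost $-1$ and all other arcs cost $0$. Repeat the proof of Lemma 3 with $\pi_s=\pi_z=0$, and then add $1$ to the potential at all nodes except $z$. This shows that the maximum flow value is the infimum of $D_0$ over step potentials with $\pi_s=1$ and $\pi_z=0$.

Since $r=0$, all slacks are nonnegative. So by (2) this infimum equals the infimum of the capacities of $s$-$z$ cuts. Once $S_s$ and $S_z$ are fixed, the capacity is a constant plus a function of the form (4) on the remaining nodes, with an integral weight. Theorem 3.2 applies.

(b) Let $\Gamma$ be generated by the transit times and the breakpoints of the capacities. Apart from the storage term, the capacity of a minimum cut is an integer combination of the breakpoints of its integrands. Move all endpoints in one coset other than $\Gamma$, as in Step 2 above. By minimality, the coefficients belonging to this coset sum to zero. Hence every coset contributes an element of $\Gamma$.

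(c) We may assume $W>0$. Make $z$ an ordinary node with $b_z=0$. Join it to a new sink by an arc with transit time $0$ and capacity $K=\sum_e\sup a_e\le W$ during $(0,u)$. By (a), $v$ differs by a constant from the function $f$ of Theorem 3.1 with $i=z$ and $g=0$. Here $\omega$ consists of the $a_e$ for the original arcs not leaving $s$, and of $w_j=-\sum_{e=(i,j)}a_e(\cdot-\lambda_e)$. Thus $\operatorname{Var}(\omega)\le2W$. □

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. For every integer $M\ge1$, the minimum of $D$ over all potentials with $0\le\pi\le M$ is attained in $\mathcal P_M$. Consequently, if CDNFP\* has an optimum solution, then it has one that is integer-valued and piecewise constant.*

*Proof.* In (3), a term with one level outside $\{1,\dots,M\}$ is affine in the remaining indicator, and a term with both levels outside is constant. Only finitely many terms are nonzero. So $\Phi$ is a constant plus a function of the form (4) on the node set $N\times\{1,\dots,M\}$, with an integral weight.

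By Theorem 3.2, $\Phi$ has a minimizer. By Lemma 2, the corresponding potential minimizes $D$ over $\mathcal P_M$, and Lemma 1 gives the first statement. If CDNFP\* has an optimum solution, then the instance is feasible by Lemma 3. After adding a constant, that solution lies between $0$ and some integer $M$. □

The hypothesis of the last statement cannot be omitted, because of a classical obstruction for irrational rotations.

**Example 3.1.** Let $\alpha\in(0,1)$ be irrational. Node 1 supplies at rate $1$ on $[0,1)$, node 2 demands at rate $1$ on $[1,2)$, and there is no storage. Two arcs of capacity $1$ lead from node 1 to node 2. The first has transit time $1$ and cost $0$. Flow entering the second at time $t$ arrives at time $1+(t+\alpha\bmod1)$. Its cost $c(t)$ is $1$ for $t<1/2$ and $-1$ otherwise.

By flow conservation, the rate on the second arc is invariant under rotation by $\alpha$, and hence constant. All feasible flows thus have cost $0$, including the one that splits the supply equally. By Lemma 3, an optimum step potential would satisfy
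$$
\pi_1(t)-\pi_1(t+\alpha\bmod1)=c(t).
$$
The jumps of the left side sum to zero along each orbit of the rotation. But $c$ has exactly one jump on the orbit of $1/2$. So no step potential is optimum, and by Theorem 3.4 no potential is.

## 4 Networks with Positive Storage Capacities

**Theorem 4.1.** *Let Assumption 1 hold, let $b_i>0$ for all $i$, and let CDNFP be feasible. Then CDNFP and CDNFP\* have piecewise constant optimum solutions with equal values.*

These hypotheses are in force throughout the section.

### 4.1 Preliminary Results

Put $\beta=\min_ib_i$, $L=1+\max_i\sup|r_i|+2\sum_e\sup a_e$ and $\ell=\beta/(2L)$.

**Lemma 5.** *There is an integer $Q\ge1$ such that every cut with $F(S)<\beta/2$ has at most $Q$ endpoints. Any two of its endpoints at the same node are more than $\ell$ apart.*

*Proof.* The first claim follows from $F(S)\ge\beta\sum_in(S_i)-\sum_i\int|r_i|$. For the second, flip $\chi_i$ between two consecutive endpoints at distance $d$. This removes a right endpoint and changes the integrals by at most $Ld$. Corollary 1 gives $0\le F(S)-\beta+Ld$. □

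Let $C=\max\{1,\max_e|c_e|\}$. Let $E$ be the finite set consisting of $0$, $T$, the breakpoints of all $r_i$, and the times $t$ and $t+\lambda_e$ for each breakpoint $t$ of each $a_e$.

Consider $\pi\in\mathcal P_M$ with all jumps in $[0,T]$, and let $S^k=\{\pi\ge k\}$. A *mark* of level $k$ is an endpoint of $S^k$ at some node. List the positions of all marks in a vector $\theta$. The *cell* of $\pi$ is the set of vectors that give the same signs ($-$, $0$ or $+$) as $\theta$ to the following expressions:

- $\theta_p-g$, for $g\in E$;
- $\theta_p-\theta_q$ and $\theta_p-\theta_q-\lambda_e$, for all arcs $e$ and all marks $p,q$ whose levels differ by at most $C$.

The cell is a relatively open polytope. Moving the marks within its closure keeps the level sets nested, and the integrals in (3) are affine there. The storage term is constant, except that it drops when two marks of the same node and level merge. A cut is the case $M=1$, with $F$ in place of $D$.

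### 4.2 An Optimum Potential

**Lemma 6.** *CDNFP\* has an optimum solution in $\mathcal P_M$ for some $M$.*

*Proof.* Since $\beta>0$, compactness shows that $D$ attains its minimum on each $\mathcal P_M$. By Lemma 3 it suffices to show that the minima on $\mathcal P_M$ and $\mathcal P_{M-1}$ agree for all large $M$.

*A vertex solution.* Take a minimizer in $\mathcal P_M$ with all jumps in $[0,T]$. The affine function that equals $D$ on its cell is minimal at a relatively interior point, so it is constant. Moving to a vertex of the closed cell therefore gives another minimizer $\pi$. No two marks of the same node and level merge, since $D$ would drop.

At a vertex, the defining equations determine $\theta$. Hence each mark is joined to a mark with position in $E$ by a *chain*. Consecutive marks of a chain differ by at most $C$ in level, and by $0$ or some $\pm\lambda_e$ in position.

*A block of nearly equal levels.* Let $H$ be the finite set of sums of at most $Q$ numbers $\pm\lambda_e$. Choose $0<\varepsilon<\ell/2$ smaller than the modulus of every nonzero element of $H$. Put
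$$
P=(\#E+2CQ)\,\#H,\qquad K=(C+1)QP,\qquad B=\sum_e|c_e|\int a_e\,dt .
$$
None of these numbers depends on $M$. By (2),
$$
\sum_{k=1}^MF(S^k)=D_0(\pi)\le D(\pi)+B\le D(0)+B\le2B .
$$
So at most $4B/\beta$ levels have slack at least $\beta/2$. Also, the total measure of $S^k$ within $[-\ell,T+\ell]$ is monotone in $k$ and bounded independently of $M$. For large $M$ there is thus a block of $K$ consecutive levels, all with slack below $\beta/2$, over which this measure drops by less than $\varepsilon$.

Any two cuts of the block differ by measure less than $\varepsilon$ in $[-\ell,T+\ell]$. By Lemma 5, each endpoint of one lies within $\varepsilon$ of exactly one endpoint of the other at the same node, and the two are of the same kind. The marks of the block therefore form at most $Q$ *strands*, each with one mark on every level. Along a strand the position is monotone, because the cuts are nested, and it varies by less than $\varepsilon$.

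*Counting positions.* Call a mark of the block a *root* if its position is in $E$, or if it lies in one of the first or last $C$ levels of the block. Roots occupy at most $\#E+2CQ$ positions. From any mark of the block, its chain reaches a root without leaving the block.

Record this part of the chain as a sequence of pairs (strand, position), and delete loops so that no pair is repeated. Suppose that more than $Q$ pairs remain. Then two of the first $Q+1$ lie on the same strand. Their positions differ by an element of $H$ of modulus below $\varepsilon$, so they are equal, a contradiction. Hence every position in the block is a root position plus an element of $H$, and there are at most $P$ positions.

*Removing a level.* Each strand changes position at most $P-1$ times. The block thus splits into at most $QP$ runs of equal cuts, and one of them gives $S^k=\dots=S^{k+C}=:S$. The values of $\pi$ on $S$ exceed those outside $S$ by at least $C+1$. If $\chi$ is the indicator of $S$, it follows that $\pi-\chi\in\mathcal P_{M-1}$ and
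$$
D(\pi-\chi)=D(\pi)-F(S)\le D(\pi). \qquad\square
$$

### 4.3 An Optimum Flow

Let $Z_i$ be the set of times $t\in[0,T]$ at which all feasible flows have $y_i(t)=0$, or all feasible flows have $y_i(t)=b_i$. It is closed and contains $0$ and $T$. By the *rates at node $i$ at time $t$* we mean $x_e(t)$ for the arcs leaving $i$ and $x_e(t-\lambda_e)$ for the arcs entering $i$.

**Lemma 7.** *Suppose that $g$ is a limit from the right of points of $Z_i\setminus\{g\}$. Then $Z_i$ contains an interval $J=(g,g+\delta)$ with the following property. By replacing rates with constants on finitely many intervals, any feasible flow can be turned into a feasible flow with the same storage whose rates at node $i$ are constant on $J$. The same holds to the left of $g$.*

*Proof.* By Corollary 1(b), Lemma 5 and compactness, each point of $Z_i$ is an endpoint at node $i$ of a tight cut whose endpoints all lie in $[0,T]$. Take such cuts for a sequence in $Z_i$ that decreases strictly to $g$. There are only finitely many patterns of endpoints and finitely many cells. So we may assume that the endpoint vectors $\theta^1,\theta^2,\dots$ lie in one cell, have the distinguished endpoint in the same coordinate, and converge to some $\theta^\infty$.

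The open segment from $\theta^\infty$ to $\theta^1$ lies in this cell. The slack is affine on it and tends to zero at both ends. We obtain tight cuts $S(u)$, for $u$ in an interval $J=(g,g+\delta)$, whose endpoints are affine in $u$ and include the time $u$ at node $i$. We may take $\delta<\ell$.

Link an endpoint $p$ at node $j$ to an endpoint $q$ at node $j'$ if $\theta_q=\theta_p+\lambda_e$ on the cell for some arc $e=(j,j')$. Let $\mathcal C$ be the connected component of the distinguished endpoint. Each $p\in\mathcal C$ has position $u+\tau_p$ for a constant $\tau_p$. The intervals $J+\tau_p$ avoid $E$, and those at the same node are disjoint by Lemma 5. By Corollary 1(a), every feasible flow has constant storage $0$ or $b_j$ on each of them, according to the kind of $p$. In particular $J\subseteq Z_i$.

Consider $p\in\mathcal C$ at node $j$ and an arc $e=(j,j')$ that does not link $p$ to an endpoint. Since the cell is fixed, the time $u+\tau_p+\lambda_e$ is interior to $S_{j'}(u)$ for all $u\in J$, or exterior to it for all $u\in J$. Fix $u_0\in J$. For $u$ slightly above or slightly below $u_0$, the arc crosses $S(u)$ at all times near $u_0+\tau_p$. So by Corollary 1(a), $x_e=0$ on $J+\tau_p$ in the first case, and $x_e=a_e$ in the second. Arcs entering $j$ are treated in the same way.

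The remaining rates at the endpoints in $\mathcal C$ belong to links. For almost all $u\in J$ they satisfy one fixed finite system of conservation equations and capacity bounds. Replacing them by their averages over $u\in J$ preserves feasibility and the storage. □

**Lemma 8.** *There is a piecewise constant feasible flow.*

*Proof.* Choose countably many feasible flows whose storage functions are uniformly dense among those of all feasible flows. A convex combination of them with positive weights is a feasible flow $x$ with
$$
0<y_i(t)<b_i\qquad\text{for all }t\in[0,T]\setminus Z_i. \tag{6}
$$

By Lemma 7 and compactness, each $Z_i$ consists of finitely many points and finitely many intervals $J$ as in that lemma. Apply the corresponding modifications one after another. The storage is unchanged, and the rates at each node $i$ become piecewise constant on $Z_i$.

For $e=(i,j)$, let $U_e$ be the set of $t\in[0,T-\lambda_e]\setminus E$ with $t\notin Z_i$ and $t+\lambda_e\notin Z_j$. It is a finite union of open intervals, and $x_e$ is piecewise constant outside it. Divide each of these intervals into two *end pieces* of length $\delta$ and *middle pieces* of length at most $\delta'\le\delta$. Replace $x_e$ by its average on each piece. The resulting flow $\tilde x$ is piecewise constant and obeys the arc capacities.

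The cumulative flow on an arc is unchanged outside $U_e$ and at the ends of all pieces. So the new storage satisfies $\tilde y_i=y_i$ on $Z_i$, and $|\tilde y_i-y_i|\le L\delta$ everywhere.

It remains to choose $\delta$ and $\delta'$. At each node $i$ there are finitely many relevant times: the points of $E$, the boundary points of $Z_i$, the ends of the intervals of the incident sets $U_e$ as seen at $i$, and the breakpoints of the rates outside those sets. Fix $\rho>0$ such that distinct relevant times at a node are more than $2\rho$ apart, and take $\delta<\rho$.

- At distance at least $\rho$ from $Z_i$, condition (6) gives $0\le\tilde y_i\le b_i$ once $\delta$ is small.
- Let $t_0\in Z_i$ with $(t_0,t_0+\rho)\cap Z_i=\emptyset$. On $(t_0,t_0+\delta)$ all new rates at node $i$ are constant, and $\tilde y_i=y_i$ at both ends. So $\tilde y_i$ is linear there and respects its bounds.
- On $[t_0+\delta,t_0+\rho]$ only middle pieces occur, so $|\tilde y_i-y_i|\le L\delta'$. By (6), the bounds hold once $\delta'$ is small.

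Times to the left of a point of $Z_i$ are treated symmetrically. □

*Proof of Theorem 4.1.* Let $\pi$ be given by Lemma 6. The optimum flows are the feasible flows that satisfy conditions (i) and (ii) of Lemma 3. We show that they correspond to the feasible flows of another instance with positive storage capacities.

Condition (i) fixes some rates on finitely many intervals. Move these rates into the supplies and close the arcs there. Condition (ii) prescribes finitely many values $y_i(t)=\gamma$. For each of them, split node $i$ into two nodes with storage capacity $b_i$, and split its arcs accordingly. The first node receives the supply and arc traffic before $t$, and a demand of rate $1$ on $[t,t+\gamma)$. The second receives a supply of rate $1$ on $[t-\gamma,t)$, and the supply and arc traffic after $t$.

After enlarging and shifting the time horizon, Lemma 8 applies to the new instance. It yields a piecewise constant optimum flow of the original one. □

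## 5 Flows with Infinitely Many Breakpoints

For $p=(p_1,p_2,p_3)\ge0$, let $I(p)$ be the following instance with horizon $T=p_1+p_2+p_3$.

- Node $k\in\{1,2,3\}$ supplies at rate $1$ on $[0,p_k]$. Node 4 demands at rate $1$ on $[0,T]$.
- From node $k$ to node 4 there are a *fast* arc with transit time $0$ and a *slow* arc with transit time $T-p_k$. Both have capacity $1$ on $[0,p_k]$.
- All costs and storage capacities are zero.

This instance satisfies Assumptions 1 and 2. The three translations $[0,p_k]\to[T-p_k,T]$, and the subtraction procedure below, come from the theory of systems of isometries [4, 7, 15].

Write $x_k$ and $\bar x_k$ for the rates on the fast and slow arcs. A *partial flow* uses at most the available supply and delivers at rate at most $1$. Its *shortfall* is $T$ minus the amount delivered. The feasible flows are the partial flows with shortfall $0$.

**Lemma 9.** *Suppose that $p_1\ge q:=p_2+p_3$, and let $p'=(p_1-q,p_2,p_3)$. Put*
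$$
h(t)=\bar x_2(t-p_1+p_2)+\bar x_3(t-p_1+p_3).
$$

*(a) Every partial flow of $I(p')$ extends to a partial flow of $I(p)$ with the same shortfall.*

*(b) Every feasible flow of $I(p)$ has $x_1=h$ on $[p_1-q,p_1]$, and it restricts to a feasible flow of $I(p')$.*

*Proof.* The horizon of $I(p')$ is $p_1$. The slow arc of node 1 has transit time $q$ in both instances. In $I(p')$, the slow arcs of nodes 2 and 3 deliver at rate $h(t)$, which vanishes outside $[p_1-q,p_1]$. In $I(p)$ they deliver at rate $h(t-q)$. The total delivery rate of $I(p)$ at a time $t\in[p_1,T]$ is therefore
$$
\bar x_1(t-q)+h(t-q). \tag{7}
$$

For (a), note that $h\le1$, and set $x_1=h$ and $\bar x_1=1-h$ on $[p_1-q,p_1]$. Deliveries before time $p_1$ are as in $I(p')$, and (7) equals $1$.

For (b), (7) must equal $1$, so $x_1=1-\bar x_1=h$ on $[p_1-q,p_1]$. Hence the restricted flow makes the same deliveries on $[0,p_1]$ as the original one. □

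Consider the procedure that repeatedly subtracts the two smaller entries of $p$ from the largest, as long as the result is nonnegative. The triples with $T=1$ on which it never stops form the *Rauzy gasket* [3].

**Theorem 5.1.**

*(a) The instance $I(p)$ is feasible if and only if the procedure never stops on $p$.*

*(b) Let $\kappa\in(0,1)$ satisfy $\kappa+\kappa^2+\kappa^3=1$. Then $I(1,\kappa,\kappa^2)$ is feasible. For every feasible flow and every integer $m\ge0$, the interval $[\kappa^{3m+3},\kappa^{3m}]$ contains a subinterval on which $x_1=0$ and one on which $x_1=1$, almost everywhere. In particular, no feasible flow is piecewise analytic or of bounded variation.*

*Proof.* (a) The procedure stops at a triple whose entries are all less than half of their sum. In that instance nothing can be delivered near the middle of the horizon. By Lemma 9(b), $I(p)$ is then infeasible.

Suppose that the procedure never stops, and let $T_m$ be the horizon after $m$ steps. If $T_m\to0$, extend the zero flow of the $m$-th instance by Lemma 9(a). This gives partial flows of $I(p)$ with shortfall $T_m$, and any weak\* limit point is feasible.

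Otherwise the largest entry stays bounded away from zero, while the sum $T_m-T_{m+1}$ of the other two tends to zero. From some step on, the same entry is always the largest. The other two are then constant, and hence zero. Such an instance is feasible, and so is $I(p)$ by Lemma 9(a).

(b) One step takes $(1,\kappa,\kappa^2)$ to $(\kappa^3,\kappa,\kappa^2)$. This is the original instance scaled by $\kappa$, with node 2 in the role of node 1. So the procedure never stops.

By Lemma 9(b), every feasible flow has $x_1=h$ on $[\kappa^3,1]$. In particular $x_1=0$ on the nonempty interval $(\kappa^3,1-\kappa)$. The same argument in the reduced instance gives an interval on which $x_2=0$, and hence $\bar x_2=1$. So $h\ge1$, and thus $x_1=1$, on a subinterval of $[\kappa^3,1]$. Three steps reproduce the original instance scaled by $\kappa^3$, and the claim follows by induction. □

If the supplies and the demand are replaced by arcs from a source and to a sink, part (b) gives a network in which every maximum flow has infinitely many breakpoints. Thus Theorem 3.3(a) has no counterpart for flows.

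The example also explains the conditions on the costs in Theorem 4.1. Give each node of $I(1,\kappa,\kappa^2)$ the storage capacity $T$. Integration by parts in (1) gives
$$
\sum_i\int y_i\,dt=-\sum_i\int t\,r_i(t)\,dt-\sum_e\lambda_e\int x_e\,dt .
$$
So if we charge unit storage costs, or use the irrational transit costs $c_e=-\lambda_e$, the optimum flows are exactly the flows without storage. None of them is piecewise analytic.

**Corollary 2.** *No algorithm that works on real numbers with arithmetic operations and comparisons decides the feasibility of $I(p)$ in finitely many steps for every $p$.*

*Proof.* The inputs that follow one finite computation path form a semialgebraic set. Such an algorithm would therefore express the Rauzy gasket as a countable union of semialgebraic sets, and its Hausdorff dimension would be an integer. But this dimension is less than $2$ by Avila, Hubert and Skripchenko [4], and greater than $1$ by Gutiérrez-Romo and Matheus [10]. □

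For a system of isometries, Imanishi's theorem (see [9]) states that the finite orbits form finitely many families, however complicated the other orbits are. Theorem 3.2 can be viewed as a finiteness statement of the same kind for minimum cuts.
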